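# Beyond the MASA: The Positional Capacity of Approximately Relative N-dimensional RoPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary Position Embedding (RoPE) is designed to satisfy two properties, relativity and reversibility. In exact form, they place the generators in a maximal abelian subalgebra (MASA) of $\mathfrak{so}(d)$ and require head dimension $d\ge 2N$ for $N$ axes. However, several successful encodings are not exactly relative, which raises the question of how much this freedom can provide. We determine, up to factors depending only on $N$ and $d$, the largest grid that any orthogonal encoding can separate at resolution $\delta$ with relativity error $\varepsilon$. The optimum is attained on a Levi subalgebra, which need not be abelian. For $\varepsilon\le\delta$, nothing is gained for text or images, while video gains beyond the threshold $\varepsilon\asymp\delta^{4/3}$. For $\varepsilon=\delta^\beta$ with $1\le\beta<2$, the bound $2N$ improves to $\beta N+\sqrt{2N}+O_\beta(1)$, and no further. We also prove a limit on the gain with absolute constants, valid in every dimension.

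## 1 Introduction

RoPE [1] encodes positions by rotating queries and keys, and it has been extended from text to images and other domains [2, 3]. Liu et al. [4] organize these extensions around *relativity* and *reversibility*. They deduce that the generators must commute and be linearly independent, so that they lie in a MASA and $d\ge2N$. The commutativity requirement is also derived in [5].

However, LieRE [6] and Spherical RoPE [7] use non-commuting generators and perform well, and [7] questions whether exact relativity is needed at all. The closest mathematical results concern stability. Kazhdan [8] shows that a uniformly approximate unitary representation of all of $\mathbb Z^N$ is close to an exact one, but a Transformer uses only a finite window. Work on almost commuting matrices [9, 10] studies the distance from a fixed tuple to commuting tuples. These results do not count the positions that an approximately relative encoding can distinguish. To our knowledge, the only available benchmarks are the volume bounds $\delta^{-d/2}$ for a maximal torus and $\delta^{-d(d-1)/2}$ for the whole orthogonal group [11].

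To close this gap, we determine the count for every $N$, even $d$, $\varepsilon$ and $\delta$ (Theorem 1). The upper bound covers arbitrary orthogonal encodings, including learned lookup tables. For $\varepsilon\le\delta$, the matching construction has the usual form $\exp(\sum_i x_iB_i)$. We then find the optimal replacement for $2N$ (Theorem 2). Finally, we prove an upper bound with absolute constants (Theorem 3), using a dimension-free packing theorem for almost commuting orthogonal matrices (Theorem 4).

## 2 Preliminaries

### 2.1 Lie Group and Lie Algebra

Throughout, $d$ is even and $d_*=d(d-1)/2$. We write $\|\cdot\|$ for the operator norm, and
$$\tau=\tfrac1d\operatorname{Tr},\qquad \langle A,B\rangle=\tau(A^\top B),\qquad \|A\|_p=\tau(|A|^p)^{1/p}.$$
In Sections 3, 4 and 5.1, the symbols $\lesssim,\asymp$ and the constants $c,C$ may depend on $N$ and $d$.

We use the following standard facts. The exponential is 1-Lipschitz on $\mathfrak{so}(d)$ in both $\|\cdot\|$ and $\|\cdot\|_2$, and
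$$\|e^Ae^B-e^{A+B}\|\le\tfrac12\|[A,B]\|\qquad(A,B\in\mathfrak{so}(d)).\tag{1}$$
On $\{\|U-I\|\le\frac12\}$, the power series shows that $\log$ is 2-Lipschitz and $\|[\log U,\log V]\|\le4\|[U,V]\|$.

A **Levi subalgebra** $\mathfrak l$ is the centralizer in $\mathfrak{so}(d)$ of an abelian subalgebra. It has the form
$$\mathfrak u(m_1)\oplus\dots\oplus\mathfrak u(m_t)\oplus\mathfrak{so}(2m_0),\qquad \textstyle\sum_j m_j=d/2.$$
Write $\mathfrak l=\mathfrak z\oplus\mathfrak s$, where $\mathfrak z$ is the center and $\mathfrak s$ is semisimple, and put $z=\dim\mathfrak z$ and $n=\dim\mathfrak s$. The group $\exp\mathfrak z$ is a compact torus. If $\mathfrak s$ has rank $r$, then $z=d/2-r$. The MASAs are the case $r=0$.

For $d\ge6$, the largest $n$ at rank $r\le d/2$ is
$$n_r=r\max(r+2,\,2r-1).\tag{2}$$
Indeed, a factor of rank $j$ has dimension at most $n_j$, and $n_j/j$ increases with $j$. Equality is attained by $\mathfrak{su}(2)$, $\mathfrak{su}(3)$, and $\mathfrak{so}(2r)$ for $r\ge3$.

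### 2.2 Quantitative Properties of RoPE

An *encoding* is any map $x\mapsto R_x$ from $\{0,\dots,L-1\}^N$ to $\mathrm O(d)$. It is **$\varepsilon$-relative** if
$$\|R_x^\top R_y-R_{x'}^\top R_{y'}\|\le\varepsilon\quad\text{whenever } y-x=y'-x'.$$
Thus a common shift changes the score of a unit query and a unit key by at most $\varepsilon$. It is **$\delta$-reversible** if
$$\|R_x-R_y\|_2\ge\delta\quad\text{whenever }x\ne y.$$
Thus a change of position moves a random unit query by at least $\delta$ in root mean square. The **capacity** $\mathcal C_{N,d}(\varepsilon,\delta)$ is the largest $L^N$ for which an encoding with both properties exists.

We work with separation directly, because the algebraic conditions in [4, Theorem 1] do not by themselves imply injectivity. If $J$ is the $2\times2$ rotation generator, then $B_1=\operatorname{diag}(J,J)$ and $B_2=\operatorname{diag}(J,-J)$ commute, are independent and have minimal period $2\pi$. Yet $\exp(\pi B_1+\pi B_2)=I$.

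### 2.3 The Offset Form of an Encoding

Call $u\in\mathbb Z^N$ an *offset* if $|u|_\infty<L$. Put $S_u=R_{u^-}^\top R_{u^+}$, where $u^\pm$ are the positive and negative parts of $u$. For an $\varepsilon$-relative encoding,
$$S_0=I,\qquad S_{-u}=S_u^\top,\qquad \|R_x^\top R_y-S_{y-x}\|\le\varepsilon.$$
If $u,u',u+u'$ are offsets, some translate of $\{0,u,u+u'\}$ lies in the grid. Therefore
$$\|S_uS_{u'}-S_{u+u'}\|\le3\varepsilon,\qquad\|[S_u,S_{u'}]\|\le6\varepsilon.\tag{3}$$

## 3 Characterization of Positional Capacity

In this section, we prove matching lower and upper bounds on the capacity.

**Theorem 1.** *Let $0\le\varepsilon\le1$ and $0<\delta\le1$. Put $\eta=\max(\varepsilon,\delta)$ and $K=\max(1,\sqrt\varepsilon/\eta)$. Then*
$$\mathcal C_{N,d}(\varepsilon,\delta)\asymp\Big(\frac\eta\delta\Big)^{d_*}\max_{\mathfrak l}\ \eta^{-z}K^{\min(N,n)},\tag{4}$$
*where $\mathfrak l$ ranges over the Levi subalgebras of $\mathfrak{so}(d)$. For $\varepsilon\le\delta$, this order is attained by $R_x=\exp(\sum_ix_iB_i)$ with all $B_i$ in a maximizing $\mathfrak l$.*

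For $d\ge6$ and $\delta^2\le\varepsilon\le\delta$, the formula reads
$$\mathcal C_{N,d}(\varepsilon,\delta)\asymp\delta^{-d/2}\max_{0\le r\le d/2}\ \delta^{\,r}\Big(\frac{\sqrt\varepsilon}{\delta}\Big)^{\min(N,n_r)}.\tag{5}$$
In words, one may exchange $r$ full circles for $\min(N,n_r)$ non-commuting arcs of length $\sqrt\varepsilon$, and no encoding does better.

The upper bound uses a quantitative form of the classical doubling argument for closed subgroups of $\mathbb R^p$.

**Lemma 1.** *For all $p$ and $\rho_0>0$, there are $c_0,q>0$ with the following property. Let $\Gamma\subset\mathbb R^p$ be finite and symmetric, with $0\in\Gamma$. Suppose that $\gamma+\gamma'$ is within $e\le c_0$ of $\Gamma$ whenever $\gamma,\gamma'\in\Gamma$ have norm at most $\rho_0$. Then there is a subspace $W$ such that:*

1. *Every $\gamma\in\Gamma$ with $|\gamma|\le c_0$ is within $qe$ of $W$.*
2. *$W$ has a basis of elements of $\Gamma$ of norm at most $\rho_0$, in which unit vectors have coordinates bounded in terms of $p$ and $\rho_0$.*

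*Proof.* Start with $W=0$ and $\rho=\theta\rho_0$, where $\theta=\theta(p)$ is chosen below. While some $b\in\Gamma$ has $|b|\le\rho$ and $\operatorname{dist}(b,W)>\rho/10$, add $b$ to the basis of $W$ and multiply $\rho$ by $10p$. This stops after at most $p$ steps.

For the final $\rho$, each basis vector $b_j$ has norm at most $\rho/(10p)$. Its distance from the span of its predecessors is at least $\rho/(10(10p)^p)$. Hence vectors of $W$ of norm at most $2\rho$ have coordinates bounded in terms of $p$ alone. This gives Property 2 once $\theta$ is fixed.

Among $\gamma\in\Gamma$ with $|\gamma|\le\rho$, choose one maximizing $h=\operatorname{dist}(\gamma,W)$. Then $h\le\rho/10$. Rounding the coordinates of the projection of $2\gamma$ onto $W$ gives integers $m_j$ with
$$\Big|2\gamma-\sum_jm_jb_j\Big|\le\frac\rho{20}+2h\le\frac\rho4.$$
The vector on the left is a sum of at most $q=q(p)$ elements of $\Gamma$, each of norm at most $\rho$.

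Choose $\theta$ so that $2q\rho\le\rho_0$ always holds, and put $c_0=\theta\rho_0/(2q)$. By induction, the $j$-th partial sum is within $je$ of an element of $\Gamma$ of norm at most $\rho_0$. The full sum is therefore within $qe$ of some $\gamma'\in\Gamma$ with $|\gamma'|\le\rho$. By maximality, $h\ge\operatorname{dist}(\gamma',W)\ge2h-qe$. Thus $h\le qe$, which gives Property 1. ∎

*Proof of Theorem 1.* We show that the bound (4) on $L^N$ is both sufficient and necessary.

**Sufficiency.** Fix $\mathfrak l=\mathfrak z\oplus\mathfrak s$. The map $(D,A)\mapsto De^A$ on $\exp\mathfrak z\times\mathfrak s$ is injective on the compact set $\exp\mathfrak z\times\{0\}$, and its differential is injective there. It is therefore bi-Lipschitz on $\exp\mathfrak z\times\{\|A\|\le\rho_1\}$ for some $\rho_1>0$.

Choose $Z_1,\dots,Z_N\in\mathfrak z$ so that the $e^{Z_i}$ are independent and uniform on the torus. We will choose $A_i\in\mathfrak s$ with $\|A_i\|_2\le a:=c\sqrt\varepsilon/L$, independently of the $Z_i$. Put
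$$D_x=\exp\Big(\sum_ix_iZ_i\Big),\qquad A(x)=\sum_ix_iA_i,\qquad R_x=D_xe^{A(x)}=\exp\Big(\sum_ix_i(Z_i+A_i)\Big).$$
For small $c$, we have $\|A(x)\|\le\min(\rho_1,\sqrt\varepsilon/2)$ on the grid. By (1), $R_x^\top R_y$ is within $\varepsilon/4$ of $D_{y-x}e^{A(y-x)}$. Hence $R$ is $\varepsilon/2$-relative.

By the bi-Lipschitz property, distinct $x,y$ with $\|R_x-R_y\|_2\le2\eta$ have $y-x$ in
$$T=\{u\ne0:\ |u|_\infty<L,\ \|D_u-I\|_2\le C\eta,\ \|A(u)\|_2\le C\eta\}.$$
We claim that the $A_i$ can be chosen so that
$$\mathbb E|T|\lesssim L^N\eta^zK^{-\min(N,n)}.\tag{6}$$
For $u\ne0$, the matrix $D_u$ is uniform on the torus, so its condition has probability $\lesssim\eta^z$. If $K=1$ or $n=0$, take $A_i=0$. Otherwise $\eta/a\asymp L/K$, and there are two cases.

- If $N\le n$, take the $A_i$ orthogonal and of norm $a$. The condition on $A(u)$ leaves $\lesssim(L/K)^N$ nonzero integer vectors.
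- If $N>n$, take the $A_i$ independent and uniform in the ball of radius $a$. Condition on all of them except one with $|u_i|=|u|_\infty=j$. The condition on $A(u)$ then has probability $\lesssim(L/(Kj))^n$. The sum over $u$ is $\lesssim(L/K)^n\sum_{j<L}j^{N-1-n}\lesssim L^NK^{-n}$.

This proves (6).

Next choose a $2\delta$-separated set $\mathcal P\subset\{P\in\mathrm O(d):\|P-I\|\le\varepsilon/8\}$ with $|\mathcal P|\gtrsim(\eta/\delta)^{d_*}$. For $\varepsilon>\delta$, it exists by a volume argument. For $\varepsilon\le\delta$, take $\mathcal P=\{I\}$. Whenever
$$L^N\le c(\eta/\delta)^{d_*}\eta^{-z}K^{\min(N,n)},$$
(6) gives a realization with $|T|<|\mathcal P|$.

Go through the grid in any order, choosing $P_x\in\mathcal P$ so that $R_xP_x$ is at distance at least $\delta$ from every earlier $R_yP_y$. Only points with $y-x\in T$ can exclude a choice, and each excludes at most one. The process therefore succeeds. The encoding $R_xP_x$ is $\delta$-reversible, and its relativity error is at most $\varepsilon/2+4\cdot\varepsilon/8=\varepsilon$. Since $L=1$ is always possible, the lower bound in (4) follows.

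**Necessity.** Let $R$ be any $\varepsilon$-relative, $\delta$-reversible encoding. We may assume that $\varepsilon$ is below a small constant, since otherwise (4) is the volume bound $\delta^{-d_*}$.

*Step 1: Linearizing the graph.* In the Euclidean space $\mathbb R^N\oplus\mathfrak{so}(d)$, let
$$\Gamma=\{(u/L,\ \log S_u):\ u\text{ an offset},\ \|S_u-I\|\le\tfrac12\},\qquad\rho_0=\frac1{10\sqrt d}.$$
Suppose that $(u/L,A)$ and $(u'/L,A')$ lie in $\Gamma$ and have norm at most $\rho_0$. Then $u+u'$ is an offset, and (3) gives
$$\|[A,A']\|\le24\varepsilon.\tag{7}$$
By (1) and (3), $\|S_{u+u'}-e^{A+A'}\|\le15\varepsilon$. Since $\|A+A'\|\le\frac15$, the logarithm of $S_{u+u'}$ is defined and lies within $30\varepsilon$ of $A+A'$. Lemma 1 therefore applies with $e=30\varepsilon$ and gives a subspace $W$.

The projection $W\to\mathfrak{so}(d)$ is a contraction. It is an isometry on $W\cap(0\oplus\mathfrak{so}(d))$, which has codimension at most $N$ in $W$. The image of the unit ball is thus an ellipsoid with semi-axes $a_iE_i$, where $E_1,\dots,E_{d_*}$ is an orthonormal basis, $a_i\in[0,1]$, and
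$$\#\{i:0<a_i<1\}\le N.\tag{8}$$
Property 2 of Lemma 1, (7) and bilinearity give
$$a_ia_j\|[E_i,E_j]\|\lesssim\varepsilon.\tag{9}$$

*Step 2: Counting positions.* By the pigeonhole principle, there is a set $X$ of $\gtrsim L^N$ grid points on which $|x-x'|\le c_0L/2$ and $\|R_x-R_{x'}\|\le c_0/8$. Fix $x_0\in X$. For $x\in X$, the offset $x-x_0$ defines a point of $\Gamma$ of norm at most $c_0$.

By Property 1, $\log(R_{x_0}^\top R_x)$ is within $C\varepsilon$ of the ellipsoid. These logarithms are $\delta$-separated, because $\exp$ is 1-Lipschitz. Comparing volumes gives
$$L^N\lesssim\Big(\frac\eta\delta\Big)^{d_*}\prod_i\max(1,a_i/\eta).\tag{10}$$

*Step 3: Passing to exact commutation.* For each nonempty set of index pairs, minimize the maximum of $\|[E_i,E_j]\|$ on those pairs over all orthonormal bases of $\mathfrak{so}(d)$. There are finitely many such minima, and each is attained. Choose $c>0$ smaller than all the positive ones. Then there is an orthonormal basis $(F_i)$ with $[F_i,F_j]=0$ whenever $\|[E_i,E_j]\|<c$. By (9), $[F_i,F_j]=0$ whenever $a_ia_j>C\varepsilon$.

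Replace $\varepsilon$ by $C\varepsilon\le1$, and update $\eta$ and $K$. This preserves (10) and changes (4) by a bounded factor. We now have
$$a_ia_j>\varepsilon\quad\Longrightarrow\quad[F_i,F_j]=0.\tag{11}$$

*Step 4: Finding the Levi subalgebra.* Put $s_0=K\eta\ge\sqrt\varepsilon$ and $s_1=K^2\eta\le1$. For $s\in[s_0,s_1]$, let
$$\mathcal I_s=\{i:a_i>s\},\qquad\mathcal H_s=\{i:s_0^2/s<a_i\le s\}.$$
Let $f(s)=\#\{i:a_i>s\}$. Substituting $s\mapsto s_0^2/s$ on $[\eta,s_0]$ gives
$$\sum_i\log\max(1,a_i/\eta)=\int_\eta^1f(s)\frac{ds}s=\int_{s_1}^1f(s)\frac{ds}s+\int_{s_0}^{s_1}\big(2|\mathcal I_s|+|\mathcal H_s|\big)\frac{ds}s.$$
If $K>1$, choose $s\in(s_0,s_1)$ maximizing $2|\mathcal I_s|+|\mathcal H_s|$. Then $s<1$, so $|\mathcal H_s|\le N$ by (8). If $K=1$, take $s=\eta$, for which $\mathcal H_s$ is empty. In both cases $f\le|\mathcal I_s|$ on $[s_1,1]$, and hence
$$\prod_i\max(1,a_i/\eta)\le s_1^{-|\mathcal I_s|}K^{2|\mathcal I_s|+|\mathcal H_s|}=\eta^{-|\mathcal I_s|}K^{|\mathcal H_s|}.\tag{12}$$

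By (11), the $F_i$ with $i\in\mathcal I_s$ span an abelian subalgebra. Its centralizer $\mathfrak l$ contains these $F_i$ in its center, and also contains $F_j$ for $j\in\mathcal H_s$. Thus $|\mathcal I_s|\le z$ and $|\mathcal I_s|+|\mathcal H_s|\le z+n$, so
$$|\mathcal H_s|\le\min(N,n)+z-|\mathcal I_s|.$$
Since $K\le1/\eta$, the right side of (12) is at most $\eta^{-z}K^{\min(N,n)}$. Together with (10), this proves the upper bound. ∎

## 4 1D, 2D and 3D RoPE Revisited

In this section, we specialize Theorem 1 to $\varepsilon\le\delta$, where the relativity error does not exceed the resolution. The reference value is the exact capacity $\mathcal C_{N,d}(0,\delta)\asymp\delta^{-d/2}$.

### 4.1 1D and 2D RoPE

For $N\le2$, a Levi subalgebra with $r\ge1$ changes the reference value by a factor of at most $\delta K^2\le1$. Hence
$$\mathcal C_{1,d}(\varepsilon,\delta)\asymp\mathcal C_{2,d}(\varepsilon,\delta)\asymp\delta^{-d/2}.$$
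For text and images, generators in a MASA are optimal up to constants, even among approximately relative lookup tables.

### 4.2 3D RoPE

For $N=3$ and $d\ge4$, the only competitor is $\mathfrak s=\mathfrak{su}(2)$, and
$$\mathcal C_{3,d}(\varepsilon,\delta)\asymp\delta^{-d/2}\max\big(1,\ \varepsilon^{3/2}/\delta^2\big).$$
Non-commuting generators therefore give an unbounded gain exactly when $\varepsilon/\delta^{4/3}\to\infty$.

For $d=4$, the construction can be made explicit. Let $Z=\operatorname{diag}(J,J)$ span the center of $\mathfrak u(2)\subset\mathfrak{so}(4)$, and let $A_1,A_2,A_3$ be an orthonormal basis of $\mathfrak{su}(2)$. Take integers $b\asymp\delta^{-1/3}$ and $L\asymp b\sqrt\varepsilon/\delta$, and set
$$B_i=2\pi b^{\,i-4}Z+\frac{c\sqrt\varepsilon}{L}A_i,\qquad i=1,2,3.$$
An offset with $0<|u|_\infty<b$ is detected by the central phase, because $u_1+bu_2+b^2u_3\not\equiv0\pmod{b^3}$. A longer offset has an $\mathfrak{su}(2)$ component of norm at least $c\sqrt\varepsilon\,b/L\asymp\delta$. At $\varepsilon=\delta$, this separates $\asymp\delta^{-5/2}$ positions, compared with $\delta^{-2}$ for the best exact RoPE.

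### 4.3 Discussion of Dimensional Interactions

The change of basis $R_x\mapsto QR_xQ^\top$ used in [4] preserves both $\varepsilon$ and $\delta$. The Cayley and Householder variants therefore cannot increase capacity. A gain requires nonzero brackets between the axes, and at least three axes.

## 5 N-dimensional RoPE

In this section, we first determine how far the bound $d\ge2N$ can be lowered. We then prove an upper bound on capacity whose constants do not depend on $N$ or $d$.

### 5.1 Optimal Head Dimension

The standard RoPE in dimension $2N$ assigns one period to each axis, and covers a window $L\asymp1/\delta$. Let $d_\beta(N)$ be the least even $d$ that covers such a window with error $\varepsilon=\delta^\beta$. That is, we require $\mathcal C_{N,d}(\delta^\beta,\delta)\gtrsim\delta^{-N}$ as $\delta\to0$.

**Theorem 2.** *For $\beta\ge2$, we have $d_\beta(N)=2N$. For $1\le\beta<2$,*
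$$d_\beta(N)=\beta N+\sqrt{2N}+O_\beta(1).$$

*Proof.* If $\beta\ge2$, then $K=1$ and the capacity is $\asymp\delta^{-d/2}$. Otherwise put $\kappa=1-\beta/2$, so that $K=\delta^{-\kappa}$. We may assume that $N$ is large. By (4), any admissible $d$ is at least $N$. By (5), admissibility means
$$\frac d2+\max_{0\le r\le d/2}\big(\kappa\min(N,n_r)-r\big)\ge N.\tag{13}$$
Let $r_N=\sqrt{N/2}+O(1)$ be the least $r$ with $n_r\ge N$. The sequence $\kappa n_r-r$ is eventually increasing and unbounded. For large $N$, the maximum is therefore attained at $r_N-1$ or $r_N$, and it lies between $\kappa N-r_N$ and $\kappa N-r_N+1$. Substituting into (13) proves the claim. ∎

For example, $\mathfrak s=\mathfrak{su}(3)$ fits eight axes into $d=14$ at $\varepsilon=\delta^{5/4}$.

### 5.2 Bounds with Absolute Constants

The constants in Theorem 1 could be large at realistic head dimensions. From here on, all constants are absolute.

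**Theorem 3.** *If $0<\delta\le1$ and $\varepsilon\le\delta/2000$, every $\varepsilon$-relative, $\delta$-reversible encoding satisfies*
$$L\le CK\Big(\frac C\delta\Big)^{d/(2N)},\qquad K=\max(1,\sqrt\varepsilon/\delta).$$

By (4), the exponent $d/(2N)$ cannot be lowered. By (5) with large $N$ and $d$, the factor $K$ cannot be replaced by any smaller fixed power of $K$. We deduce Theorem 3 from the following packing bound.

**Theorem 4.** *Let $\mathcal U\subset\mathrm O(d)$ be $\delta$-separated in $\|\cdot\|_2$, with $0<\delta\le1$. Suppose that for all $R,R',R''\in\mathcal U$, the matrices $U=R^\top R'$ and $V=R^\top R''$ satisfy*
$$\|[U,V]\|_2\le\frac\delta{100}\big(\delta+\|U-I\|_2+\|V-I\|_2\big).\tag{14}$$
*Then $|\mathcal U|\le(C/\delta)^{d/2}$.*

In particular, (14) holds if all commutators in $\mathcal U$ have $\|\cdot\|_2$-norm at most $\delta^2/400$. Such a set obeys the same packing bound as a maximal torus.

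We need two lemmas. The first is a second-moment inequality in the style of Welch [12]. Controlling its crossing term by the covariance is an idea from matrix concentration [13].

**Lemma 2.** *Let $A$ be a bounded, centered random matrix whose covariance operator for $\langle\cdot,\cdot\rangle$ has eigenvalues $\lambda_i$. Let $A'$ be an independent copy. Suppose that $A$ is symmetric and $\theta=1$, or that $A$ is skew-symmetric and $\theta=\frac12$. Then*
$$\big(\mathbb E\|A\|_2^2\big)^2\le\|\mathbb EA^2\|_2^2\le\tfrac12\mathbb E\|[A,A']\|_2^2+\theta d\sum_i\lambda_i^2.$$

*Proof.* The first inequality is $|\tau(\mathbb EA^2)|\le\|\mathbb EA^2\|_2$. For the second, expand
$$\tfrac12\mathbb E\|[A,A']\|_2^2=\|\mathbb EA^2\|_2^2-\mathbb E\tau(AA'AA').$$
The tensor $T_{ijkl}=\mathbb EA_{ij}A_{kl}$ has squared Euclidean norm $|T|^2=d^2\sum_i\lambda_i^2$. By Cauchy–Schwarz,
$$d\,\mathbb E\tau(AA'AA')=\sum T_{ijkl}T_{jkli}\le|T|^2.$$
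In the skew-symmetric case, let $T'_{ijkl}=T_{jkil}$ and $T''_{ijkl}=T_{kijl}$. The sum equals $-T\cdot T'$. Since $0\le|T+T'+T''|^2=3|T|^2+6\,T\cdot T'$, it is at most $|T|^2/2$. ∎

For orthonormal $B_1,\dots,B_N\in\mathfrak{so}(d)$, taking $A$ uniform on $\{\pm B_i\}$ gives
$$\frac1{N^2}\sum_{i,j}\|[B_i,B_j]\|_2^2\ge2-\frac dN.$$
Lemma 2 is thus a quantitative form of $d\ge2N$.

Call a centered random vector $\xi$ *$\sigma$-subgaussian* if $\mathbb Ee^{\langle\xi,u\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. Its covariance eigenvalues are then at most $\sigma^2$. The second lemma is Talagrand's comparison theorem, in the convex form of van Handel [14, Theorem 1.1].

**Lemma 3.** *If $\xi$ is $\sigma$-subgaussian, $G$ is a standard Gaussian vector in the same space, and $f$ is convex, then $\mathbb Ef(\xi)\le\mathbb Ef(C\sigma G)$.*

*Proof of Theorem 4.* We pass to a measure on $\mathcal U$ with large entropy and small covariance. This exchange is the idea behind Eldan's measure decompositions [15, 16]. Here we carry it out through a single variational problem.

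Let $g(v)=C_1v^{1/3}+\delta/v$, where $C_1$ is fixed below. Define $\Psi$ by $\Psi(0)=0$ and
$$\Psi'(w)=\frac d{4w}\big(1+g(\sqrt w)\big)\quad\text{for } w\ge\delta^2/4,$$
with $\Psi'$ constant on $[0,\delta^2/4]$. Then $\Psi$ is increasing and concave, and integration gives
$$\Psi(1)\le\tfrac d2\log(1/\delta)+Cd.$$

For a probability measure $\nu$ on $\mathcal U$, write $h(\nu)$ for its entropy, $M_\nu$ for its mean, and $\operatorname{Var}\nu=\mathbb E_\nu\|R-M_\nu\|_2^2\le1$. Let $\mu$ maximize $h(\nu)-\Psi(\operatorname{Var}\nu)$. Put $M=M_\mu$, $v^2=\operatorname{Var}\mu$ and $t=\Psi'(v^2)$. By concavity of $\Psi$, every $\nu$ satisfies $h(\nu)-h(\mu)\le t(\operatorname{Var}\nu-v^2)$. Equivalently,
$$h(\nu)-t\,\mathbb E_\nu\|R-M\|_2^2+t\|M_\nu-M\|_2^2\le h(\mu)-tv^2.\tag{15}$$
Dropping the third term and applying the Gibbs variational principle gives $\mu(R)\propto e^{-t\|R-M\|_2^2}$. Inequality (15) then reads $t\|M_\nu-M\|_2^2\le\mathrm{KL}(\nu\|\mu)$. Hence, for every matrix $B$,
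$$\log\mathbb E_\mu e^{\langle R-M,B\rangle}=\max_\nu\big(\langle M_\nu-M,B\rangle-\mathrm{KL}(\nu\|\mu)\big)\le\frac{\|B\|_2^2}{4t}.$$
Thus $R-M$ is $\sigma$-subgaussian under $\mu$, with $\sigma^2=1/(2t)$.

**Case 1: $v\le\delta/2$.** For independent samples $R,R'$, separation gives
$$2v^2=\mathbb E\|R-R'\|_2^2\ge\delta^2(1-\max\mu).$$
So some $R_*$ has $\mu(R_*)\ge\frac12$. By the form of $\mu$ and concavity of $\Psi$,
$$h(\mu)=-\log\mu(R_*)-t\|R_*-M\|_2^2+tv^2\le\log2+\Psi(v^2).$$
Comparing $\mu$ with the uniform measure gives $\log|\mathcal U|\le\Psi(1)+\log2$, as required.

**Case 2: $v>\delta/2$.** We show that this case cannot occur. Put
$$y=\frac{d\sigma^2}{2v^2}=\frac1{1+g(v)},\qquad\chi=\frac{\delta v}{20}.$$
Choose $R_0\in\mathcal U$ with $\mathbb E\|R-R_0\|_2^2\le2v^2$, and let $U=R_0^\top R$. Write $U-\mathbb EU=A+H$, with $A$ skew-symmetric and $H$ symmetric. Both parts are $\sigma$-subgaussian, and $v^2=\mathbb E\|A\|_2^2+\mathbb E\|H\|_2^2$.

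Let primes denote independent copies. By (14),
$$\big(\mathbb E\|[U,U']\|_2^2\big)^{1/2}\le\frac\delta{100}(\delta+2\sqrt2\,v)\le\chi.$$
Transposing either orthogonal matrix preserves the norm of the commutator. Centering either variable acts as an orthogonal projection in $L^2$. The same bound $\chi$ therefore holds for $[A,A']$ and $[H,H']$.

Apply Lemma 2 with $\sum_i\lambda_i^2\le\sigma^2\sum_i\lambda_i$, and solve the resulting quadratic inequalities. This gives
$$\mathbb E\|A\|_2^2\le\chi+yv^2,\qquad\mathbb E\|H\|_2^2\le s:=\|\mathbb EH^2\|_2\le\chi+2yv^2.\tag{16}$$

To obtain the exponent $d/2$, we need a better bound on $s$ when $v$ is small. Let $P=I-\frac12(U+U^\top)$, so that $H=\mathbb EP-P$. Since $0\preceq P\preceq2I$ and $\mathbb E\tau(P)=\frac12\mathbb E\|U-I\|_2^2\le v^2$, we have
$$\mathbb E\|P\|_{4/3}^{4/3}\le2v^2.$$
Let $\Lambda$ be the covariance operator of $H$ on symmetric matrices, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $E_i$. Then
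$$0\preceq\sum_i\lambda_i^2E_i^2\preceq\sigma^2\,\mathbb EH^2.$$
For a standard Gaussian $G$ in this space, Wick's formula and $|\tau(E_iE_jE_iE_j)|\le\tau(E_i^2E_j^2)$ give
$$\mathbb E\|\Lambda G\|_4^4\le3\Big\|\sum_i\lambda_i^2E_i^2\Big\|_2^2\le3\sigma^4s^2.$$
By Hölder's inequality and Lemma 3,
$$\sum_i\lambda_i^2=-\mathbb E\langle P,\Lambda H\rangle\le(2v^2)^{3/4}\big(\mathbb E\|\Lambda H\|_4^4\big)^{1/4}\le Cv^{3/2}\sigma^2s^{1/2}.$$
Since $d\sigma^2\le2v^2$, Lemma 2 now gives $s^2\le\chi^2+Cv^{7/2}s^{1/2}$. Therefore
$$s\le\chi+C_2v^{7/3},\tag{17}$$
where $C_2$ does not depend on $C_1$. Fix $C_1=6C_2$.

Combining (16) and (17) and dividing by $v^2$, we obtain
$$1\le y+\min(2y,\ C_2v^{1/3})+\frac\delta{10v}.\tag{18}$$
If $g(v)\ge5$, then $y\le\frac16$ and the right side is at most $\frac12+\frac15$. If $g(v)<5$, then
$$1-y>\frac{g(v)}6=C_2v^{1/3}+\frac\delta{6v}.$$
Both alternatives contradict (18). ∎

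*Proof of Theorem 3.* We verify (14) on a subgrid, using the doubling device of Hyers [17]. Let $k\ge1$ be the least power of two with $6\varepsilon/k^2\le\delta^2/200$, so that $k\le70K$. Let $\mathcal U$ be the image of a subgrid of side $\lceil L/(2k)\rceil$. If $u,u'$ are offsets of this subgrid, then $ju$, $ju'$ and $j(u+u')$ are offsets of the full grid for all $1\le j\le k$.

For powers of two $j\le k$, define
$$Y_j=[S_{ju},S_{ju'}],\qquad\omega_j=\|S_{ju}-I\|_2+\|S_{ju'}-I\|_2+6\varepsilon.$$
By (3), $\|Y_j\|\le6\varepsilon$. Now let $j<k$, and abbreviate $S=S_{ju}$ and $S'=S_{ju'}$. Again by (3), $\omega_{2j}\le2\omega_j$. The identity
$$[S^2,S'^2]=SS'Y_j+SY_jS'+S'Y_jS+Y_jS'S$$
gives $\|[S^2,S'^2]-4Y_j\|_2\le24\varepsilon\omega_j$. Moreover,
$$[S^2,S'^2]-Y_{2j}=[S^2-S_{2ju},\ S'^2-I]+[S_{2ju}-I,\ S'^2-S_{2ju'}],$$
which has $\|\cdot\|_2$-norm at most $12\varepsilon\omega_j$. Hence $\|Y_j\|_2\le\frac14\|Y_{2j}\|_2+9\varepsilon\omega_j$. Iterating gives
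$$\|Y_1\|_2\le\frac{6\varepsilon}{k^2}+18\varepsilon\omega_1.$$

The matrices $U,V$ in (14) are within $\varepsilon$, in operator norm, of $S_u,S_{u'}$ for suitable subgrid offsets. Put $m=\|U-I\|_2+\|V-I\|_2$. Then $\omega_1\le m+8\varepsilon$ and $\|[U,V]-Y_1\|_2\le2\varepsilon(m+\varepsilon)$. Consequently,
$$\|[U,V]\|_2\le\frac{\delta^2}{200}+20\varepsilon m+146\varepsilon^2\le\frac\delta{100}(\delta+m).$$
Theorem 4 gives $(L/(2k))^N\le(C/\delta)^{d/2}$, which proves the claim. ∎

## 6 Conclusion and Limitations

This work determines how far the MASA construction can be improved when relativity is allowed an error. Levi subalgebras give the optimal capacity among all orthogonal encodings. For $\varepsilon\le\delta$, the MASA remains optimal with one or two axes, and with any number of axes when $\varepsilon\le\delta^2$. With many axes, approximate relativity saves up to half of the head dimension, and no more.

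The main limitation is that the constants in Theorem 1 depend on $N$ and $d$, and one of them comes from compactness. Theorem 3 removes this dependence from the upper bound, but we do not give a matching construction with absolute constants. In addition, capacity measures only the separation of positions. Its effect on the accuracy of trained models is not tested here.
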